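# The exchange algorithm for basis pursuit: polynomial worst case in dimension $d\ge2$, superlinear convergence with merging

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the exchange algorithm of Flinth, de Gournay and Weiss on infinite-dimensional basis pursuit, a case that their linear convergence theorem leaves out. We assume $C^2$ measurement functions, a sparse solution with a non-degenerate dual certificate, and two rank conditions. The error after $k$ iterations is then $O(k^{-2/d})$, as for a uniform grid of $k$ points. For every $d\ge2$ we prove that this exponent cannot be improved, even when all dual iterates are unique. On our instances, inserting only the global maximizer instead of all local maximizers restores linear convergence. A polynomial slowdown also occurs for low-pass Fourier measurements, given a suitably placed grid and an unfavourable choice among the optimal dual solutions. Finally, we prove that also inserting the centers of mass of the current solution gives superlinear convergence in every dimension.

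## I. EXCHANGE ALGORITHMS FOR BASIS PURSUIT

Let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $a=(a_1,\dots,a_m):\Omega\to\mathbb R^m$ be continuous with compact support. The support being compact, $\mathbb R^d$ may be replaced by any cube containing it. Write $A\mu=\int a\,d\mu$ and $\eta_q=A^*q=\sum_jq_ja_j$. For $b\in\mathbb R^m$, basis pursuit and its dual read

$$\min_{\mu\in\mathcal M(\Omega),\ A\mu=b}\|\mu\|_{\mathcal M},\tag{$\mathcal P$}$$

$$\max_{q\in\mathbb R^m,\ \|\eta_q\|_\infty\le1}\langle q,b\rangle.\tag{$\mathcal D$}$$

For this problem, the method of [8] takes the following form.

### Algorithm A

1) Given a finite grid $\Omega_k$, compute a solution $\mu_k$ of the restriction $(\mathcal P_k)$ of $(\mathcal P)$ to $\mathcal M(\Omega_k)$. Compute a solution $q_k$ of its dual $(\mathcal D_k)$, in which $|\eta_q|\le1$ is imposed only on $\Omega_k$.
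2) Let $X_k$ be the set of local maximizers of $|\eta_{q_k}|$ at which $|\eta_{q_k}|>1$. Put $\Omega_{k+1}=\Omega_k\cup X_k$ and return to 1).

A *run* is any sequence obtained in this way with all $X_k$ finite. The *single-point rule* inserts just one global maximizer. It is the dual form of the fully corrective Frank–Wolfe method [7]. We measure the error and the constraint violation by

$$r_k=\min(\mathcal P_k)-\min(\mathcal P),\qquad v_k=(\|\eta_{q_k}\|_\infty-1)_+ .$$

When the constraint $A\mu=b$ is replaced by a smooth penalty, Algorithm A eventually converges linearly if the dual certificate is non-degenerate [8], [9]. The related linear rates in [3], [10], [12], [14] also require a smooth penalty. Basis pursuit is the problem behind exact superresolution [5], and for it [9] gives convergence without a rate. We determine the worst-case exponent for $d\ge2$, and then show how to remove the slowdown.

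## II. FAILURE OF LINEAR CONVERGENCE

We work under the following assumptions.

1) The functions $a_j$ are $C^2$.
2) The vectors $a(x)$, $x\in\Omega_0$, span $\mathbb R^m$.
3) $b=A\mu^*$ with $\mu^*=\sum_{i=1}^s\alpha_i\delta_{\xi_i}$ and $\alpha_i\neq0$. The $s(d+1)$ vectors $a(\xi_i),\partial_1a(\xi_i),\dots,\partial_da(\xi_i)$ are linearly independent.
4) There is a $q^*$ such that
   a) $\eta_{q^*}(\xi_i)=\operatorname{sgn}\alpha_i$ for all $i$, and $|\eta_{q^*}|<1$ elsewhere;
   b) the Hessian of $\eta_{q^*}$ is invertible at each $\xi_i$.

Then $\mu^*$ is the unique solution of $(\mathcal P)$. Conditions of this kind are standard for well-separated spikes [5], [6].

One cannot ask for 4) of *every* dual solution once $m>s(d+1)$. Indeed, the dual solutions form a compact subset of the affine space $\{q:\eta_q(\xi_i)=\operatorname{sgn}\alpha_i,\ \nabla\eta_q(\xi_i)=0\}$, and those obeying 4) are interior points of that subset.

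**Theorem II.1.** *Under the above assumptions, every run of Algorithm A obeys $r_k=O(k^{-2/d})$.*

*Conversely, for every $d\ge2$ and $\gamma>2/d$, there is an instance on $\mathbb R^d$ with two spikes that obeys the assumptions and has the following properties.*

1) *Along Algorithm A, each $(\mathcal D_k)$ has exactly one solution, the sets $X_k$ have bounded size, and for some $c>0$,*
$$r_k\ge c\,k^{-\gamma}\qquad\text{for all }k\ge1 .$$
2) *The single-point rule, started from the same grid, obeys $r_k=O(2^{-k})$.*
3) *The vector $q^*$ is the dual solution of minimal norm. For every $\lambda\ge1$, the BLASSO $\min\|\mu\|_{\mathcal M}+\frac\lambda2\|A\mu-b\|_2^2$ satisfies the hypotheses of the linear convergence theorem of [8].*

Adding a uniform grid of $k$ points to $\Omega_0$ already gives the error $O(k^{-2/d})$. In the worst case, adaptivity thus gains nothing in the exponent. By 1), no choice of linear programming solver can help. By 2), inserting more points per iteration can increase the number of iterations exponentially.

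The measurement functions in Theorem II.1 are built for the purpose, and their number grows as $\gamma\to2/d$. A polynomial slowdown is also possible for the ideal low-pass filter.

**Theorem II.2.** *Let $d\ge2$ and $N\ge4$. Let the $a_j$ be a basis of the real trigonometric polynomials on $\mathbb T^d$ of degree at most $N$ in each variable. Let $\mu^*=\delta_0$ and $\Omega_0=\frac{2\pi}n(\mathbb Z^d-\frac13e_1)$, where $n\ge3N$ is a multiple of $N$. Then the assumptions hold, and for a suitable choice of the solutions $q_k$ of $(\mathcal D_k)$, Algorithm A obeys*
$$r_k\ge c\,k^{-2/(d-1)}\qquad\text{for some }c>0\text{ and all }k\ge1 .$$

Both theorems rest on one mechanism. The dual constraint is violated at a spike, but the spike lies on a thin ridge that rises towards a distant summit. Only the summit is inserted, and the next dual solution sends the ridge elsewhere.

These are worst-case results. In both, each spike lies on a segment between two initial grid points, and we claim nothing about randomly placed spikes. Unfavourable choices among optimal solutions also drive the classical bad example for Kelley's method [13, §3.3.2]. Monotone paths hidden in a lattice come from lower bounds for local search [1], [15]. Here, infinitely many such paths must fit into one finite-dimensional space of functions, and the algorithm itself must be made to select them.

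## III. MERGING AND SUPERLINEAR CONVERGENCE

In [8], clusters of atoms are merged into their centers of mass as a postprocessing step. We feed these centers back into the grid. Fix $R\in(0,1]$ with $2R\le|\xi_i-\xi_j|$ for all $i\ne j$.

### Algorithm B

1) Compute $(\mu_k,q_k)$ and $X_k$ as in Algorithm A, or by the single-point rule.
2) For each atom $x$ of $\mu_k$, compute the center of mass of $|\mu_k|$ restricted to the open ball $B(x,R)$. Let $Y_k$ be the set of these centers.
3) Put $\Omega_{k+1}=\Omega_k\cup X_k\cup Y_k$ and return to 1).

If $\mu_k$ is a basic solution, this adds at most $m$ further points per iteration.

**Theorem III.1.** *Let $d\ge1$. Under the assumptions of Section II, there is a constant $C$, independent of the moduli $|\alpha_i|$, such that every run of Algorithm B obeys the following.*

1) *For all $k\ge0$, $r_{k+1}\le C\sqrt{v_{k+1}}\,r_k$, and $v_k\to0$. For all $k\ge1$,*
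$$r_k\le r_0\,\big(Ck^{-1/d}\big)^k,\qquad \sum_i|\alpha_i|\min\{1,\operatorname{dist}(\xi_i,Y_k)\}\le Cr_k .$$
2) *Suppose that for $k\ge1$ the points $x\pm\rho_ke_j$, with $x\in Y_k$ and $1\le j\le d$, are inserted too, where $\rho_k=\|\mu_{k-1}\|_{\mathcal M}-\|\mu_k\|_{\mathcal M}$. Then $r_{k+1}\le Cr_kr_{k-1}$ for all large $k$. Accuracy $\varepsilon$ is then reached in $O(\log\log(1/\varepsilon))$ iterations.*

Superlinear rates are classically obtained by Newton steps on the positions of the atoms [11], [12]. Algorithm B only adds averages to the exchange loop, and the bounds in 1) hold from the first iteration.

## IV. PROOFS OF THE UPPER BOUNDS

In this section we use only that the grids are nested and that $\Omega_{k+1}$ contains a global maximizer $x_k$ of $|\eta_{q_k}|$ whenever $v_k>0$. For Theorem III.1 we also use the additional points listed there.

By assumption 2), the $q_k$ lie in a bounded set depending only on $A$ and $\Omega_0$. Hence the $v_k$ are bounded, and $\|\nabla^2\eta_{q_k}\|\le H$ for a fixed $H$. With $\sigma_i=\operatorname{sgn}\alpha_i$, linear programming duality gives

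$$r_k=\sum_i|\alpha_i|\big(\sigma_i\eta_{q_k}(\xi_i)-1\big)\le\|\mu^*\|_{\mathcal M}\,v_k.\tag{1}$$

**Lemma IV.1.** *We have $v_k\to0$, and the $j$-th largest of the numbers $v_k$ is at most $Cj^{-2/d}$.*

*Proof.* This is the usual packing argument. Since $\nabla\eta_{q_k}(x_k)=0$, Taylor's formula gives $v_k\le\frac H2\operatorname{dist}(x_k,\Omega_k)^2$. The points $x_k$ with $v_k\ge\varepsilon$ are therefore $\sqrt{2\varepsilon/H}$-separated. They lie in the support of $a$, so there are at most $C\varepsilon^{-d/2}$ of them. ∎

Since $r_k$ is non-increasing, (1) and Lemma IV.1 prove the first assertion of Theorem II.1.

The next lemma says that centers of mass are accurate to the order of the error itself, rather than its square root. The moment estimates in its proof follow [2], [4].

**Lemma IV.2.** *We have $\sum_i|\alpha_i|\min\{1,\operatorname{dist}(\xi_i,Y_k)\}\le Cr_k$, with $C$ independent of the $|\alpha_i|$.*

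*Proof.* Write $\mu=\mu_k$, $r=r_k$, $B_i=B(\xi_i,R/2)$ and $\Delta(x)=\min\{R/2,\min_i|x-\xi_i|\}$. Since $A\mu=A\mu^*$,
$$r=\int\big(1-\operatorname{sgn}(\mu)\,\eta_{q^*}\big)\,d|\mu| .$$
By assumption 4), there is $c>0$ such that $1-|\eta_{q^*}|\ge c\Delta^2$ everywhere and $1+\sigma_i\eta_{q^*}\ge c$ on $B_i$. Consequently
$$\int\Delta^2\,d|\mu|=O(r),\qquad(|\mu|-\sigma_i\mu)(B_i)=O(r).\tag{2}$$
In particular, the mass of $|\mu|$ outside $\bigcup_iB_i$ is $O(r)$.

Expanding $a$ to first order on each $B_i$ in the identity $A\mu=A\mu^*$ gives
$$\sum_i\Big[(\mu(B_i)-\alpha_i)\,a(\xi_i)+Da(\xi_i)\int_{B_i}(x-\xi_i)\,d\mu\Big]=O(r).$$
By assumption 3), each coefficient is $O(r)$. Using (2) again, we find $C_1$ with
$$\big||\mu|(B_i)-|\alpha_i|\big|\le C_1r,\qquad\Big|\int_{B_i}(x-\xi_i)\,d|\mu|\Big|\le C_1r .$$

If $|\alpha_i|\le2C_1r$, the $i$-th term in the lemma is $O(r)$. Otherwise $|\mu|(B_i)\ge|\alpha_i|/2$, and $B_i$ contains an atom $x$. The ball $B(x,R)$ contains $B_i$ and meets no other $B_j$. Its mass is thus at least $|\alpha_i|/2$, and its first moment about $\xi_i$ is $O(r)$. Its center of mass is therefore within $O(r/|\alpha_i|)$ of $\xi_i$. ∎

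*Proof of Theorem III.1.* Write $\eta=\eta_{q_{k+1}}$ and $v=v_{k+1}$. The function $\psi=1+v-\sigma_i\eta$ is non-negative, and its Hessian is bounded by $H$. Evaluating it at $x-\nabla\psi(x)/H$ gives Glaeser's inequality $|\nabla\psi|^2\le2H\psi$. Hence $|\nabla\eta|\le\sqrt{2Hv}$ wherever $\sigma_i\eta\ge1$.

Suppose $\sigma_i\eta(\xi_i)>1$. Follow the segment from $\xi_i$ to a point of $Y_k\subset\Omega_{k+1}$ until $\sigma_i\eta$ first equals $1$. This shows that
$$\sigma_i\eta(\xi_i)-1\le\min\{v,\sqrt{2Hv}\,\operatorname{dist}(\xi_i,Y_k)\}\le C\sqrt v\,\min\{1,\operatorname{dist}(\xi_i,Y_k)\}.$$
The same bound is trivial if $\sigma_i\eta(\xi_i)\le1$. Now (1) and Lemma IV.2 give $r_{k+1}\le C\sqrt{v_{k+1}}\,r_k$. By Lemma IV.1, $\prod_{j=1}^k\sqrt{v_j}\le C^k(k!)^{-1/d}$. Since $k!\ge(k/e)^k$, this proves 1).

For 2), we may assume that all $r_k$ are positive. Part 1) still applies, so $r_k=o(r_{k-1})$ and $\rho_k=r_{k-1}-r_k\sim r_{k-1}$. Let $\tilde x_i\in Y_k$ be nearest to $\xi_i$. For large $k$, Lemma IV.2 gives $\|\xi_i-\tilde x_i\|_1\le\rho_k\le1$.

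Then $\xi_i$ is a convex combination of $\tilde x_i$ and the points $\tilde x_i\pm\rho_ke_j$, with total weight $\|\xi_i-\tilde x_i\|_1/\rho_k$ on the latter. This combination has variance at most $\rho_k\|\xi_i-\tilde x_i\|_1$. All its points lie in $\Omega_{k+1}$, so Taylor's formula yields
$$\sigma_i\eta(\xi_i)-1\le\tfrac H2\,\rho_k\|\xi_i-\tilde x_i\|_1 .$$
By (1) and Lemma IV.2, $r_{k+1}\le Cr_{k-1}r_k$. Thus $-\log(Cr_k)$ eventually grows at least like a Fibonacci sequence. ∎

## V. A SLOW INSTANCE

We now prove the converse part of Theorem II.1. Write $x=(\hat x,t)\in\mathbb R^{d-1}\times\mathbb R$ and $x_\perp=(x_2,\dots,x_d)$. A *summit* of a function is a local maximizer at which the function is positive.

Fix an even $C^\infty$ function $\chi$ that vanishes outside $(-1,1)$, decreases strictly on $[0,1]$, and obeys $\chi(t)+\chi(t-1)=1$ on $[0,1]$. Then $\chi(0)=1$, and all derivatives of $\chi$ vanish at $0$.

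### A. Ridges with many different summits

**Lemma V.1.** *Let $d\ge2$ and $\gamma>2/d$. There exist*

- *a finite-dimensional space $W_0\subset C^2(\mathbb R^d)$ of functions vanishing for $t\le0$,*
- *a bounded sequence $(w_k)_{k\ge1}$ in $W_0$ with $|w_k|\le1$ on $[-5,5]^d$,*
- *points $p_k\in\{t>2\}$ and non-increasing numbers $\nu_k\ge ck^{-\gamma}$, with $c>0$,*

*such that $w_k(p_j)\le0$ for $j\ne k$ and the following holds. Let $g<\nu_k$ be a continuous function on $\mathbb R^{d-1}$ with $g\le0$ outside $B(0,1/2)$. Then*
$$G(x)=\chi(t)g(\hat x)+w_k(x)$$
*is non-positive outside $[-3,3]^d$ and has exactly one summit, namely $p_k$.*

*Proof.* Choose an integer $n$ with $(2n+5)/(nd)\le\gamma$, and put $D=nd$.

*Step 1: a tree in the lattice.* For an integer $B\ge2$, we define boxes in $\mathbb Z^d$ of levels $D,D-1,\dots,0$. A box of level $D$ is a single node, called a *leaf*.

For $\ell<D$, take $i,i'\in\{1,\dots,d\}$ with $i\equiv\ell$ and $i'\equiv\ell+1$ modulo $d$. These differ because $d\ge2$. Let $L$ be the number of nodes along direction $i$ in a box of level $\ell+1$. A box of level $\ell$ with lowest corner $o$ is the smallest box containing

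- the *road* $\{o+re_i:0\le r<BL\}$, whose $r$-th node has *position* $u=r/(BL)$;
- $B$ boxes of level $\ell+1$, with l=owest corners $o+e_{i'}+pLe_i$ for $0\le p<B$.

The $p$-th sub-box has *label* $p/B$. Its corner is adjacent to the road node at position $p/B$. All roads and leaves are pairwise disjoint.

Each side length is multiplied by $B$ at $n$ levels and increased by one at $n$ levels. A box of level $0$ therefore has sides at most $(2B)^n$, and it contains $B^D$ leaves. We place its corner at $e_d$ and call the origin the *door*.

Let maze number $j\ge1$ be this structure with $B=B_j=2^j$. The *address* of a road or leaf of level $\ell$ is $(\pi_0,\dots,\pi_\ell)$, where $\pi_0=1/B_j$ and $\pi_1,\dots,\pi_\ell$ are the labels of the nested boxes containing it. The door has address $(\pi_0)$.

Given $\zeta=(\zeta_0,\dots,\zeta_D)\in[0,1]^{D+1}$, define the penalty of an address by
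$$\Pi=4(D+4)B_j^2\sum_{i\le\ell}(\pi_i-\zeta_i)^2 .$$
Assign to each node the value
$$V=\begin{cases}3-\Pi&\text{at the door},\\ \ell+4-(u-\zeta_{\ell+1})^2-\Pi&\text{at position $u$ on a road of level }\ell,\\ D+4-\Pi&\text{at a leaf},\\0&\text{elsewhere.}\end{cases}$$

Let $\zeta$ be the address of a leaf in any one of the mazes. An address that is not a prefix of $\zeta$ has $\Pi\ge D+4$. The positive nodes are thus one door, one road of each level, and that leaf. The road of level $\ell$ carries values in $(\ell+3,\ell+4]$, which increase strictly towards the node where the next box is attached. Hence:

$(*)$ Adjacent positive nodes have different values, and every positive node other than the leaf has a neighbour of larger value.

*Step 2: interpolation.* Put $\delta_j=(4B_j)^{-1}(2B_j)^{-n}$ and $o_j=(1/B_j,0,\dots,0)\in\mathbb R^{d-1}$. Place the node $z$ of maze $j$ at $(o_j,2)+\delta_jz$, and attach to it the function
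$$\Phi_{j,z}(x)=\chi\Big(\frac{t-2}{\delta_j}-z_d\Big)\prod_{i<d}\chi\Big(\frac{x_i-o_{j,i}}{\delta_j}-z_i\Big).$$
For the door, replace the first factor by $\chi(t-2)$ when $t\le2$. This preserves smoothness. With $\nu^{(j)}=c_0B_j^{-2n-5}$, set
$$M_\zeta=\sum_{j\ge1}\nu^{(j)}\sum_zV(z)\,\Phi_{j,z}.$$

The $j$-th term is supported where $\|\hat x-o_j\|_\infty\le1/(4B_j)$ and $1\le t\le3$. These sets are pairwise disjoint.

The $j$-th term is also a quadratic polynomial in $\zeta$. Its coefficients have $C^2$ norm $O(\nu^{(j)}B_j^2\delta_j^{-2})=O(2^{-j})$, because at most $2^d$ of the $\Phi_{j,z}$ overlap. So all $M_\zeta$ lie in one finite-dimensional subspace of $C^2$. Let $W_0$ be spanned by that subspace and by the products of $\chi(t-1)$ with $1$, $x_1$ and $|\hat x|^2$.

List the leaves as $p_1,p_2,\dots$, maze after maze. If $p_k$ lies in maze $J$ and has address $\zeta$, put
$$\nu_k=\nu^{(J)},\qquad F(\hat x)=\nu_k(2-|\hat x-o_J|^2),\qquad w_k=\chi(t-1)F+M_\zeta .$$
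Since $k\ge(B_J/2)^{nd}$, we have $\nu_k\ge ck^{-\gamma}$. The sequence $w_k$ is bounded, and $|w_k|\le1$ on $[-5,5]^d$ if $c_0$ is small. By construction, $w_k(p_j)\le0$ for $j\ne k$, and $G\le0$ outside $[-3,3]^d$.

*Step 3: the summits.* Consider a point where $G>0$.

*Case $t<0$.* Here $G=\chi(t)g$ increases strictly with $t$.

*Case $0\le t<1$.* Here $G=\chi(t)g+(1-\chi(t))F$, so $g$ or $F$ is positive. If $g>0$, then $F\ge\nu_k>g$. Otherwise $F>0\ge g$. Either way, $G$ increases strictly with $t$.

*Case $1\le t<2$.* Here $G=\chi(t-1)F+\chi(t-2)E$, where $E=M_\zeta(\cdot,2)$. The function $E$ is positive only on the bump of the door of maze $J$. There it increases towards its maximum $3\nu_k$ at $o_J$.

- If $\hat x=o_J$, increasing $t$ increases $G$, because $F(o_J)=2\nu_k$.
- If $\hat x\ne o_J$, and either $E>0$ or $t=1$, moving $\hat x$ towards $o_J$ increases $G$.
- Otherwise $F>0\ge E$ and $t>1$, so decreasing $t$ increases $G$.

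*Case $t\ge2$.* Here $G=M_\zeta$, and the point lies in the relative interior of a face of the cubical lattice of maze $J$. On that face, $G$ is the multi-affine interpolant of the nodal values, up to a homeomorphism in each coordinate. A multi-affine function is harmonic, so it is constant if it has an interior local maximum. By $(*)$, a summit must therefore be a node. Since $G$ is monotone along edges, $(*)$ also shows that this node is $p_k$.

Finally, $p_k$ is a summit because it is the global maximizer of $G$. ∎

### B. The measurement functions

The first spike will be hidden by the ridges of Lemma V.1. The second will be refined at every iteration. Its small remaining error will force the dual solution to pick the next ridge.

A *bracket* of length $h$ is one of the intervals $\pm[-h/3,2h/3]$ of the $x_1$-axis. The half of a bracket that contains $0$ is again a bracket. Passing to this half is called *bisecting*.

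*The schedule.* Put $h_0=1/2$. Call $k$ *stalling* if $k\ge1$ and $h_k^2\le\nu_k$. Set $h_{k+1}=h_k$ if $k$ is stalling, and $h_{k+1}=h_k/2$ otherwise. By induction,
$$h_k^2\ge\min\{1/16,\nu_k/4\}\ge ck^{-\gamma}\qquad(k\ge1).\tag{3}$$
We may therefore choose a power of two $h_0'$ so small that $h'_k=2^{-k}h'_0$ obeys
$$h_k^2>100\,(1+3^k)\,h_k'^2\qquad(k\ge0).\tag{4}$$
Define
$$\theta=\frac1{144d},\qquad\rho=\theta h_0'^2,\qquad\tau_j=2+\rho2^{-j},\qquad\epsilon_j=\rho2^{-j-3}.$$

*The dual variable.* Let $W'=\operatorname{span}\{x_2,\dots,x_d\}$ and $W=W_0+W'+\mathbb Rt^2$. All functions in these spaces vanish on the $x_1$-axis.

In $Z=W\times W'$, put $z_k=(w_k,0)$ if $k$ is stalling and $z_k=0$ otherwise. Choose coordinates on $Z$ such that $\|z_k\|_\infty\le1/2$ for all $k$. Let $\mathcal L$ consist of the coordinate functionals and their negatives. The dual variable is
$$q=(P,P',\kappa,\beta,\tau,z),$$
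where $P,P'$ are affine functions of $x_1$, the entries $\kappa,\beta,\tau$ are real, and $z=(w,w')\in Z$.

*The map $q\mapsto\eta_q$.* Take finitely many disjoint translates of $(-5,5)^d$, called *rooms*, each with its own centered coordinates. Let $0\le\omega\le1$ be smooth, compactly supported in $(-5,5)^d$, and equal to $1$ on $[-4,4]^d$.

Outside the rooms, $\eta_q=0$. In each room, $\eta_q=\omega E_q$, with $E_q$ as follows.

- First room:
$$E_q=\kappa+\chi(t)\big(P(x_1)-\theta(2\kappa+\beta)|\hat x|^2-\kappa\big)+w(x).$$
- Second room:
$$E_q=P'(x_1)-\theta(\tau-\beta)|x|^2+w'(x).$$
- *Constant rooms*: one with $E_q=\kappa$, one with $E_q=\beta$, and for each $L\in\mathcal L$ one with $E_q=(\tau+\epsilon_0L(z))/\tau_0$.
- *Steering rooms*: for each $L\in\mathcal L$, one with
$$E_q=\beta+\chi(|x_\perp|)\sum_{j\ge1}\chi\Big(\frac1{x_1}-j-1\Big)S_j(q),$$
where
$$S_j(q)=3^{-j}\big(\tau-\tau_j\kappa+\epsilon_jL(z-\kappa z_j)\big).$$

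The last sum is taken to be zero for $x_1\le0$. It is smooth, since each derivative of its $j$-th term is bounded by $3^{-j}$ times a power of $j$. We call the point $e_1/(j+1)$ of a steering room its *$j$-th pin*. There, $\eta_q=\beta+S_j(q)$.

The map $q\mapsto\eta_q$ is linear, so it defines compactly supported $C^2$ measurement functions. Let $\xi_1,\xi_2$ be the centers of the first two rooms, and let
$$\mu^*=\delta_{\xi_1}+100\,\delta_{\xi_2}.$$
The grid $\Omega_0$ consists of the centers of the constant rooms, the endpoints of a bracket of length $h_0$ in the first room, and the endpoints of a bracket of length $h'_0$ in the second.

*The assumptions.* If $\eta_q=0$ on $\Omega_0$, the constant rooms give $\kappa=\beta=\tau=0$ and $z=0$. The endpoints then give $P=P'=0$. This is assumption 2).

The values and gradients of $\eta_q$ at $\xi_1,\xi_2$ can be prescribed freely through $P$, $P'$ and linear functions $w,w'$. This is assumption 3).

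For assumption 4), let $q^*$ be given by
$$P=P'=1,\quad\kappa=\tfrac12,\quad\beta=0,\quad\tau=1,\quad z=(-\varepsilon t^2,0),$$
with $\varepsilon>0$ small. In the first two rooms, $E_{q^*}$ equals
$$\tfrac12+\chi(t)\big(\tfrac12-\theta|\hat x|^2\big)-\varepsilon t^2\qquad\text{and}\qquad1-\theta|x|^2 .$$
Both functions are positive on their rooms and have a unique, non-degenerate maximum $1$ at the center. In all other rooms, $|E_{q^*}|<1$.

### C. The run of Algorithm A

Suppose the grid contains the endpoints of brackets of lengths $h$ and $h'$ in the first two rooms. On each bracket, $\eta_q$ is a quadratic polynomial. Interpolating linearly between the endpoints shows that every feasible $q$ obeys
$$\langle q,b\rangle\le101+\tfrac{2\theta}9\,T(q),\qquad T(q)=h^2(2\kappa+\beta)+100h'^2(\tau-\beta).\tag{5}$$
Equality holds exactly when $\eta_q=1$ at all four endpoints.

*Proof of Theorem II.1, part 1).* We show by induction that $\Omega_k$ consists of

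- the centers of the constant rooms, and the pins $1,\dots,k$ of each steering room;
- in the first two rooms, the endpoints of brackets of lengths $h_k$ and $h_k'$, together with points of the axes outside these brackets;
- in the first room, the points $p_j$ for stalling $j<k$.

This holds for $k=0$. Assume it for $k$. Define $\bar q$ by $\kappa=\beta=1$, $\tau=\tau_k$ and $z=z_k$, with $P,P'$ chosen so that $\eta_{\bar q}=1$ at the four endpoints.

*Feasibility of $\bar q$, and its summits.* Let $c,c'$ be the midpoints of the two brackets. In the first room,
$$E_{\bar q}-1=\chi(t)g(\hat x)+w,\qquad g=3\theta\big(h_k^2/4-|\hat x-\hat c|^2\big).$$
Here $-1\le g<h_k^2$ on the room, and $g\le0$ outside $B(0,1/2)$. In particular $E_{\bar q}\ge-1$.

If $k$ is stalling, Lemma V.1 shows that the only summit of $\eta_{\bar q}-1$ in this room is $p_k$. Otherwise $w=0$, and the only summit is $c$. In both cases $\eta_{\bar q}\le1$ at the grid points.

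In the second room,
$$E_{\bar q}=1+\theta(\tau_k-1)\big(h_k'^2/4-|x-c'|^2\big)\ge0 .$$
The grid constraints hold, and the only summit of $\eta_{\bar q}-1$ is $c'$.

In the constant rooms, $0\le E_{\bar q}\le1$.

In a steering room, $3^jS_j(\bar q)=\tau_k-\tau_j+\epsilon_jL(z_k-z_j)$, where $|L(z_k-z_j)|\le1$. This quantity is negative for $j<k$ and zero for $j=k$. For $j>k$, it lies between $\frac7{16}\rho2^{-k}$ and $\frac{17}{16}\rho2^{-k}$. Since $17/7<3$, the numbers $S_j(\bar q)$ are positive and strictly decreasing for $j>k$.

Moreover $|S_j(\bar q)|<\rho$, and $E_{\bar q}$ interpolates monotonically between consecutive pins. So the grid constraints hold, and the only summit of $\eta_{\bar q}-1$ is pin $k+1$.

*Optimality and uniqueness.* The constant rooms impose
$$\kappa\le1,\qquad|\beta|\le1,\qquad\tau+\epsilon_0\|z\|_\infty\le\tau_0.\tag{6}$$
For $k=0$, (4) shows that the unique maximizer of $T$ under (6) is $(\kappa,\beta,\tau,z)=(1,1,\tau_0,0)$.

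For $k\ge1$, the $k$-th pins together impose
$$\tau\le\tau_k\kappa+3^k(1-\beta)-\epsilon_k\|z-\kappa z_k\|_\infty .$$
With $U=100h_k'^2$, it follows that
$$T(q)\le(2h_k^2+U\tau_k)\,\kappa+\big(h_k^2-(1+3^k)U\big)\beta+3^kU-U\epsilon_k\|z-\kappa z_k\|_\infty .$$
By (4), the coefficients of $\kappa$ and $\beta$ are positive. Hence $T(q)\le T(\bar q)$, with equality only for $(\kappa,\beta,\tau,z)=(1,1,\tau_k,z_k)$.

By the equality case of (5), $\bar q$ is the unique solution of $(\mathcal D_k)$. The summits found above form $X_k$, which completes the induction. We have $|X_k|=2+|\mathcal L|$, and (3) gives
$$r_k=\tfrac{2\theta}9\,T(\bar q)\ge\tfrac{2\theta}3\,h_k^2\ge ck^{-\gamma}.\qquad∎$$

### D. The single-point rule and the BLASSO

*Proof of Theorem II.1, part 2).* We show that every iteration bisects one of the two brackets. Suppose this has been so up to now, and let $h,h'$ be their lengths. The ratio $h/h'$ is a power of two, so it differs from $10$.

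By (5) and (6), the unique dual solution equals $1$ at the four endpoints and has
$$\kappa=1,\qquad\beta=\operatorname{sgn}(h-10h'),\qquad\tau=\tau_0,\qquad z=0 .$$
This vector is feasible by the same formulas as above. The largest violations in the first two rooms occur at the midpoints, and equal
$$\theta(2+\beta)h^2/4\qquad\text{and}\qquad\theta(2+\rho-\beta)h'^2/4 .$$
In the steering rooms, $\beta\le E_q<\beta+\rho$.

Initially $h>10h'$ and $h'=h'_0$. While this holds, $\beta=1$, and the first violation exceeds both the second and $\rho$. So the first bracket is bisected until $h=8h'$.

From then on $\beta=-1$, and no constraint is violated in the steering rooms. Since $1<3+\rho<4$, the first bracket is bisected if $h\ge2h'$, and the second if $h=h'$. Hence $1\le h/h'\le8$ from then on. The product $hh'$ halves at each iteration, so (5) gives $r_k=O(hh')=O(2^{-k})$. ∎

*Proof of Theorem II.1, part 3).* Replacing the $a_j$ by another basis of their span changes neither the grids nor $r_k$. Choose a basis with $a_1=\eta_{q^*}$ and $\int a_j\,d\mu^*=0$ for $j\ge2$. Then $q^*=e_1$ and $b=101e_1$. Every solution of $(\mathcal D)$ has first coordinate $1$, so $q^*$ has minimal norm.

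The measure $\mu_\lambda=(1-\frac1{101\lambda})\mu^*$ obeys $\lambda(b-A\mu_\lambda)=q^*$. It therefore solves the BLASSO, with the non-degenerate certificate $\eta_{q^*}$. All solutions have the same image under $A$ and are supported on $\{\xi_1,\xi_2\}$, so $\mu_\lambda$ is the only one. Together with the smoothness of the penalty and of the $a_j$, these are the hypotheses of [8, Theorem II.1]. ∎

## VI. FOURIER MEASUREMENTS

*Proof of Theorem II.2.* Assumption 1) is clear, and 2) holds because $n>2N$. The functions $1,\sin x_1,\dots,\sin x_d$ give 3), and the certificate $\prod_i\cos^2(x_i/2)$ gives 4).

*Step 1: reduction to a cylinder.* We use dual functions $\eta=F(u,y)$, where
$$u=Nx_1\in\mathbb T,\qquad y=(y_2,\dots,y_d)=(\sin x_2,\dots,\sin x_d)\in[-1,1]^{d-1}.$$
They will have trigonometric degree $1$ in $u$ and degree at most $4$ in each $y_i$. The map $x\mapsto(u,y)$ is continuous, open and onto, with finite fibres. The local maximizers of $|\eta|$ are therefore exactly the preimages of those of $|F|$.

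The image of $\Omega_0$ is a product $U_0\times V_0$ with $0\in V_0$. We maintain the following properties.

- The image of $\Omega_k$ consists of $U_0\times V_0$, a set $U_k\times\{0\}$ with $U_k\supset U_0$, and at most $2k$ points with $y_2=\pm1$, called *tips*.
- $\Omega_k$ contains all points $(x_1,0,\dots,0)$ with $Nx_1\in U_k$.
- The gap of $U_k$ containing $0$ is $(c-h,c+h)$, with $|c|=h/3$.

Initially $h=\pi N/n\le\pi/3$. Put
$$S=\sin\frac{u-c}2,\qquad C=\cos\frac{u-c}2,\qquad\epsilon=\sin^2\frac h2,\qquad M=\max_{U_k}S^2>\epsilon,$$
and
$$p(u)=1+K(\epsilon-S^2),\qquad K=\frac2{M-\epsilon}\ge2 .$$
Then $|p|\le1$ on $U_k$, $p(c\pm h)=1$, and $p=-1$ at some point of $U_k$.

*Step 2: every feasible $F$ with $F(\cdot,0)=p$ is optimal.* Suppose some feasible $\eta$ had $\eta(0)>p(0)$. For $\lambda<1$ close to $1$, consider
$$x_1\mapsto\lambda\eta(x_1,0,\dots,0)-p(Nx_1).$$
This function is negative at the $N$ pairs of points where $Nx_1=c\pm h$. It is positive somewhere between any two consecutive pairs, and at $0$, which lies inside one pair. It thus changes sign at least $2N+2$ times, which is impossible in degree $N$.

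For such an $F$ we obtain, with an absolute constant $c_1>0$,
$$r_k=p(0)-1\ge\cos(h/3)-\cos h\ge c_1h^2.\tag{7}$$

*Step 3: a bisecting solution.* Let
$$F=p(u)\Big(1-\frac{|y|^2}{2d}\Big).$$
The summits of $|F|-1$ are $(c,0)$ and, unless it is already in the grid, $(c+\pi,0)$. This choice halves $h$.

After such a step, $U_k$ contains a point at distance $h$ from $c+\pi$, for the new values of $c$ and $h$. Hence, from the first bisection on,
$$M\ge1-\epsilon,\qquad K\le\frac2{1-2\epsilon},\qquad\|p\|_\infty\le1+K\epsilon.\tag{8}$$

The function $F$ is feasible at all grid points other than tips. Tips will be created only once $h\le h_*$, for a small constant $h_*<\pi N/n$. At a tip, $|F|\le(1+K\epsilon)(1-\frac1{2d})\le1$ if $h_*$ is small enough. So the bisecting solution is always available.

*Step 4: stalling solutions.* Let $h\le h_*$. For $\varphi=(\varphi_2,\dots,\varphi_d)$ with $|\varphi|\le\varphi_*\le(8d)^{-1/2}$, set
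$$Q=\Big(1-\frac{|y|^2}{2d}\Big)(S-\varphi_2y_2C)^2+\frac1{32d}\sum_{i\ge3}(y_i-\varphi_iy_2)^2,$$
$$F=1+K\big(\epsilon(1+y_2^2)-Q\big).$$
Then $F(\cdot,0)=p$. For fixed $y$, the function $u\mapsto(S-\varphi_2y_2C)^2$ has one local minimum, equal to $0$, and one local maximum, equal to $1+\varphi_2^2y_2^2$. Their locations depend continuously on $y_2$ and on no other coordinate.

Consider a local maximizer of $F$. Varying $u$ shows that the first term of $Q$ vanishes. Varying $y_3,\dots,y_d$ then shows that $Q=0$. The set $\{Q=0\}$ is a curve parametrized by $y_2$, on which $F=1+K\epsilon(1+y_2^2)$. So the only local maximizers of $F$ are two tips.

For the local minimizers, consider
$$\Psi(y)=\max_u\,(Q-\epsilon y_2^2).$$
This is the sum of $1$, a quadratic form bounded above by $-|y|^2/(4d)$, and a non-positive quartic form. It decreases strictly along rays from $0$, so the only local minimizer of $F$ is $(c+\pi,0)$. Thus this choice of $F$ leaves $h$ unchanged.

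It remains to choose $\varphi$ so that $F$ is feasible. The constraints on $U_k\times\{0\}$ hold already.

If $F<-1$, then $\Psi(y)>M$, so $|y|^2<4d\epsilon$ by (8). For small $h_*$, no grid point with $y\ne0$ satisfies this.

If $F>1$, then $Q<2\epsilon$, and so
$$|S-\varphi_2y_2C|<2\sqrt\epsilon,\qquad|y_i-\varphi_iy_2|<8\sqrt{d\epsilon}\quad(i\ge3).\tag{9}$$
Since $0\notin U_0$, the first inequality fails on $U_0\times V_0$ when $h_*$ and $\varphi_*$ are small. At a tip, it forces $|C|\ge1/2$. Hence (9) holds at a given tip only for a set of $\varphi$ of volume $O(h^{d-1})$.

There are at most $2k$ tips. Consequently, there is $c_*>0$ such that a feasible $\varphi$ exists whenever
$$h\le h_*\qquad\text{and}\qquad kh^{d-1}\le c_*.\tag{10}$$

*Step 5: conclusion.* Choose a stalling solution whenever (10) holds, and the bisecting solution otherwise. Both preserve the properties of Step 1, and both solve $(\mathcal D_k)$ by Step 2. Since $h$ is halved only when (10) fails, at iteration $k\ge1$ we have
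$$h\ge\tfrac12\min\{h_*,(c_*/k)^{1/(d-1)}\}.$$
The theorem follows from (7). ∎
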